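# Boundary Values and Convergence Rates for Portfolio Optimization under a Quantile Hedging Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the value $V$ of a Markovian portfolio problem in which terminal wealth has to cover a benchmark with probability at least $p$. Controls are unbounded and may act on the drift and the volatility of prices. Bouveret (2018) identified $V$ at the two ends $p=1$ and $p=p_{\min}$, assuming a smooth hedging price, a comparison principle and a constant $p_{\min}$. We give a probabilistic treatment under tightness, integrability and leverage conditions that can be checked on the data. If the quantile hedging price converges locally uniformly to a continuous function as $p\uparrow1$, then $V$ is jointly continuous up to $p=1$, before maturity and strictly above the super-hedging price. Growth conditions give an explicit limit at maturity, and a further rigidity condition on the hedge gives one at the super-hedging price. Under the growth conditions and without price impact, we also treat a non-constant $p_{\min}$.

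For a bounded benchmark in a complete market with Lipschitz wealth dynamics and no impact, relaxing $p=1$ to $p=1-\varepsilon$ gains $O(\varepsilon e^{a\sqrt{2\log(1/\varepsilon)}})$ strictly above the super-hedging price, with $a$ explicit. This order is attained. It persists, up to a logarithm, in a class of smooth models with price impact.

**Keywords:** Quantile Hedging Constraints; Optimal Control; Boundary Conditions; Price Impact.

*AMS 2020 Subject Classification:* Primary, 93E20; Secondary, 60H10, 91G10.

# 1 Introduction

Let $W$ be a $d$-dimensional Brownian motion and $\mathcal O:=(0,\infty)^d$. Starting from $z=(x,y)$ at time $t$, a control $\nu$ drives prices $X\in\mathcal O$ and wealth $Y\in\mathbb R$ through

$$
\begin{aligned}
dX_s&=\mu_X(s,X_s,\nu_s)\,ds+\sigma_X(s,X_s,\nu_s)\,dW_s,\\
dY_s&=\mu_Y(s,Z_s,\nu_s)\,ds+\sigma_Y^\top(s,Z_s,\nu_s)\,dW_s,
\end{aligned}\tag{1.1}
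$$

where $Z:=(X,Y)$. Write $\mathcal U_{t,z}$ for the controls that keep $Y\ge0$ on $[t,T]$. Given a reward $f$ and a benchmark $g\ge0$, the problem is

$$
V(t,z,p):=\sup_{\nu\in\mathcal U_{t,z,p}}\mathbb E[f(Z_T)],\qquad 
\mathcal U_{t,z,p}:=\{\nu\in\mathcal U_{t,z}:\mathbb P[Y_T\ge g(X_T)]\ge p\}.\tag{1.2}
$$

Its domain is described by the quantile hedging price of Föllmer & Leukert (1999) and by the level below which this price is flat:

$$
v(t,x,p):=\inf\{y\ge0:\mathcal U_{t,x,y,p}\ne\emptyset\},\qquad p_{\min}(t,x):=\sup\{p\in[0,1]:v(t,x,p)=v(t,x,0)\}.
$$

We set $v_1:=v(\cdot,1)$, $V_1:=V(\cdot,1)$ and $V_2:=V(\cdot,0)$. Thus $V_1$ is the value under an almost sure constraint, and $V_2$ is the value without benchmark.

In complete linear markets, such problems were solved by Basak & Shapiro (2001) and Boyle & Tian (2007). For general dynamics, the methods of Soner & Touzi (2002) and Bouchard et al. (2009, 2010) make $p$ a state variable, so that boundary conditions in $p$ are needed. These are the main results of Bouveret (2018, Theorems 3.5 and 3.6). She shows that the semi-continuous envelopes of $V$ agree with those of $V_1$ at $p=1$, and with those of $V_2$ at $p=p_{\min}$. Three restrictions remain.

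1. The prices $v$ and $v_1$ are assumed smooth, and $v$ strictly convex in $p$.
2. At $p=1$, a comparison principle for the equation of $V_1$ is assumed. At $p_{\min}$, the continuity of $V_2$ is assumed and $p_{\min}$ must be constant, which excludes calls and puts in the Black–Scholes model.
3. No rate of convergence is obtained.

Related boundary questions have been studied elsewhere. Bouchard & Nutz (2012) obtain open state constraints as limits of probability constraints, given a feedback that keeps the state in the domain. Bouchard et al. (2026) derive a Dirichlet condition for a smooth loss function, compact controls and a uniformly elliptic diffusion. Bayraktar et al. (2026) identify the limit of an almost surely constrained value at a smooth target boundary. They allow several boundary controls and assume comparison for the boundary equation. The level-set method of Bouveret & Picarelli (2020) and the duality of Pfeiffer et al. (2021) avoid boundary conditions. As for rates, Bénézet et al. (2026, Lemma 2.2) show that in a complete linear market the price $v$ is Hölder continuous in $p$ of every order below one.

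We work directly with the controls, under a tightness and integrability hypothesis. The assumptions named below are stated in Section 2.1.

- Under a leverage condition (L), $V$ is jointly continuous, and concave in $(y,p)$, on $\{t<T,\ p<1,\ y>v\}$ (Theorem 3.1).
- Suppose also that $v(\cdot,p)$ has a continuous locally uniform limit as $p\uparrow1$ (H). Then continuity extends to $p=1$ for $t<T$ and $y>v_1$. No differentiability and no comparison principle are used. Growth conditions (G) give the limit at $t=T$, and a further rigidity condition (R) gives the limit at $y=v_1$ (Theorem 3.2).
- Under L and G, and without impact, the boundary condition holds at any $p_{\min}(t,x)<1$ with $t<T$. Impact is allowed if $p_{\min}(t,x)=0$ and $y>0$ (Theorem 3.3).
- For bounded $g$, we find the optimal rate at $p=1$ in a class of nonlinear complete markets. We also find it, up to a logarithm, in a class of smooth models with impact on drift and volatility (Theorem 3.4).

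Our hypotheses are not all weaker than those of Bouveret (2018): tightness, integrability, G and L are additional. Lemma 2.1 verifies every assumption in the two classes of models just mentioned. We do not study the boundary $y=v(t,x,p)$ for $p_{\min}<p<1$, and we do not know whether the logarithm is needed.

Section 2 states the problem and reduces levels $p$ close to one to the almost sure constraint. Section 3 contains the main results. Two auxiliary lemmas are proved in the appendices.

**Notations.** We write $(\mu_Z,\sigma_Z)$ for the coefficients of $Z$, and $\mathcal L^u$ for $\partial_t$ plus the generator of $X$ under the control $u$. Logarithms and exponentials of vectors are taken componentwise, and $\rho(x,y):=|\log x|+|y|$. The norm $\|\cdot\|_2$ is that of $L^2([t,T],ds)$. The constants $C$ and $L_K$ may change from line to line. With $\Phi$ and $\varphi$ the standard normal distribution function and density, we put

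$$\Psi_a(q):=\Phi(\Phi^{-1}(q)+a),\qquad a\ge0,\quad q\in[0,1].$$

This function is increasing and concave, $\Psi_a\circ\Psi_a=\Psi_{2a}$, and the Gaussian tail estimate gives

$$\Psi_a(\varepsilon)\sim\varepsilon\exp\big(a\sqrt{2\log(1/\varepsilon)}-a^2/2\big)\quad\text{as }\varepsilon\downarrow0.$$

# 2 Problem Statement and Problem Reduction

## 2.1 Problem statement

We work on the Wiener space and fix a non-empty closed set $U\subset\mathbb R^d$. A control at time $t$ is a $U$-valued process $\nu$, predictable for the augmented filtration of $W_\cdot-W_t$, with $\|\nu\|_2<\infty$ a.s. Stopping times refer to the same filtration.

Elements of $\mathcal U_{t,z}$ are called *admissible*. A point $(t,z,p)$ is *feasible* if $\mathcal U_{t,z,p}\neq\emptyset$, and $V=-\infty$ at the other points. It is convenient to allow every $p\le1$.

**Standing Assumption 1.** The functions $\mu_Z$ and $\sigma_Z$ are continuous. For each compact $K\subset\mathcal O\times\mathbb R$ and each $u\in U$, they are bounded by $L_K(1+|u|)$ on $[0,T]\times K$ and Lipschitz in $(t,z)$ there with the same constant. Solutions of (1.1) remain in $\mathcal O\times\mathbb R$ up to $T$. The function $g:\mathcal O\to\mathbb R_+$ is continuous, and $f:\mathcal O\times\mathbb R_+\to\mathbb R$ is Borel and non-decreasing in $y$.

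**Standing Assumption 2.** Let $K\subset\mathcal O\times\mathbb R_+$ be compact. As $(t,z)$ ranges over $[0,T]\times K$ and $\nu$ over $\mathcal U_{t,z}$, the variables $\sup_s\rho(Z_s)+\|\nu\|_2$ are bounded in probability, and the variables $f(Z_T)$ are uniformly integrable.

For a fixed control, $X$ does not depend on $y$, and $Y$ increases with $y$ (see Appendix A). Hence $V$ is non-decreasing in $y$ and non-increasing in $p$, and every point with $y>v$ is feasible. By Standing Assumption 2, $V$ is bounded on the feasible points of any compact set.

The next four assumptions are imposed only where stated.

**Assumption G (growth).** The function $f$ is continuous, and $|f|\le C(1+|x|^k+y^m)$ for some $k\ge0$ and $0\le m<1$. For each row $i$,

$$|\mu_X^i|+|\sigma_X^i|\le Cx^i,\qquad|\mu_Y|\le C(|y|+|\sigma_Y|).$$

Moreover $|u|\le L_K(1+|\sigma_Y(t,z,u)|)$ for $z$ in any compact set $K$.

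**Assumption L (leverage).** The function $f$ is continuous. There are $u_0,u_1,\ldots\in U$ such that $(|\mu_Y|+|\sigma_Y|)(t,z,u_0)\le C|y|$ and, as $k\to\infty$,

$$\frac{|\sigma_Y|^2}{1+|\mu_Z|+|\sigma_X|^2}(\cdot,u_k)\to\infty\quad\text{locally uniformly on }[0,T]\times\mathcal O\times(0,\infty).\tag{2.1}$$

The constant control $u_0$ is admissible from every $y\ge0$. Under G, a sequence satisfying (2.1) exists as soon as $U$ is unbounded.

**Assumption H (hedging price).** As $p\uparrow1$, $v(\cdot,p)$ converges locally uniformly on $[0,T]\times\mathcal O$ to a finite continuous function $w$.

This follows from the continuity of $v$ required in Bouveret (2018, Standing Assumption 2). Note that $w\ge0$ and $w(T,\cdot)=g$. We call $\Delta:=Y-w(\cdot,X)$ the *surplus*.

**Assumption R (rigidity).** There are Borel functions $\hat\mu,\hat\sigma$ on $[0,T)\times\mathcal O$, Lipschitz in $x$ on compact sets and with $|\hat\mu^i|+|\hat\sigma^i|\le Cx^i$, such that the following holds. For every admissible control, $d\Delta=B\,ds+N^\top dW$ on $[t,T)$. For every compact $K\subset[0,T)\times\mathcal O\times\mathbb R_+$, on $\{(s,Z_s)\in K\}$,

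$$|B_s|+|\mu_X(s,X_s,\nu_s)-\hat\mu(s,X_s)|+|\sigma_X(s,X_s,\nu_s)-\hat\sigma(s,X_s)|\le L_K(|\Delta_s|+|N_s|).\tag{2.2}$$

We denote by $\hat X^{t,x}$ the diffusion with coefficients $(\hat\mu,\hat\sigma)$. The bound on $B$ is related to the drift conditions of Bouchard et al. (2010, Assumption 3.4) and Bayraktar et al. (2026, Assumption 2.4).

Rates will be proved in two classes of models. In both, $U=\mathbb R^d$, $\kappa>0$, and Standing Assumption 1 and Assumption G hold.

**Model I (nonlinear wealth, no impact).** The coefficients of $X$ do not depend on $u$, and $g$ has polynomial growth. Moreover $\sigma_Y=u$, $\mu_Y(t,x,0,0)=0$ and

$$|\mu_Y(t,x,y,u)-\mu_Y(t,x,y',u')|\le\ell|y-y'|+\kappa|u-u'|.$$

This covers the dynamics of Bouveret (2018, Assumption 3.1.2), once the volatility of wealth is taken as the control. Neither ellipticity nor smoothness of $g$ is required.

**Model II (impact on drift and volatility).** The coefficients of $Y$ do not depend on $y$ and vanish at $u=0$. There is a bounded non-negative $w\in C^{1,2}([0,T]\times\mathcal O)$, with $w(T,\cdot)=g$, such that:

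- $u\mapsto N:=\sigma_Y-\sigma_X^\top Dw$ is a bijection of $\mathbb R^d$ for each $(t,x)$;
- $\mu_Y-\mathcal L^uw=\theta^\top N$ for a Borel function $\theta$ with $|\theta|\le\kappa$;
- as functions of $(t,\log x,N)$, the kernel $\theta$ and the drift $b$ and volatility $\varsigma$ of $\log X$ are Lipschitz in $(\log x,N)$, uniformly in $t$.

An example is the value-at-risk constraint: $g=w$ is constant, $\sigma_Y=u$, and $b,\varsigma,\theta$ are arbitrary bounded Lipschitz functions of $(t,\log x,u)$.

The following lemma is proved in Appendix B.

**Lemma 2.1.** *Let Standing Assumption 1 hold.*

1. *Assumption G implies Standing Assumption 2. It also implies that $Y_T\to0$ in probability as $y\downarrow0$, uniformly over initial points and admissible controls. For bounded $f$, this remains true with $Cx^i(1+|\sigma_Y|)$ in place of $Cx^i$.*
2. *Assumptions L, H and R hold in Models I and II.*
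3. *Let G and H hold, let the coefficients be Lipschitz in $u$, and let $w$ be positive and $C^{1,2}$ for $t<T$. Suppose that $\sigma_Y-\sigma_X^\top q=N$ has a unique solution $u=\check u(t,x,y,q,N)$, locally Lipschitz for $y>0$. If $\mu_Y(\cdot,w,\hat u)=\mathcal L^{\hat u}w$ with $\hat u:=\check u(\cdot,w,Dw,0)$, then R holds.*

**Remark 2.1 (linearization).** Suppose that an Itô process $d\Delta=B\,ds+N^\top dW$ satisfies $|B|\le\ell|\Delta|+\kappa|N|$. Then $B=r\Delta+\vartheta^\top N$ with $|r|\le\ell$ and $|\vartheta|\le\kappa$. Hence $M:=e^{-\int_t^\cdot r}\Delta$ is a local martingale under the measure $\mathbb Q$ that makes $W+\int\vartheta\,ds$ a Brownian motion. The density and its inverse have moments of all orders, bounded in terms of $\kappa$ and $T$. Boundedness and convergence in probability therefore pass between $\mathbb P$ and $\mathbb Q$, uniformly in $\vartheta$.

We also recall that a non-negative continuous local martingale $M$ with deterministic initial value satisfies

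$$\mathbb Q\big[\sup M\vee\langle M\rangle_T^{1/2}\ge c\big]\le2M_t/c.\tag{2.3}$$

To see this, stop $M$ at the level $c$ and use $M^2\le cM$.

## 2.2 Problem reduction

We need to use the same control from different initial times. For $t<T$, set $W^t_r:=(W_{t+r(T-t)}-W_t)/\sqrt{T-t}$, $r\in[0,1]$. Up to a null set, every control has the form $\nu_{t+r(T-t)}=\alpha_r(W^t)$ for a predictable functional $\alpha$, which we call a *strategy*. In the time $r$, the state solves

$$dZ=(T-t)\,\mu_Z(t+r(T-t),Z,\alpha_r)\,dr+\sqrt{T-t}\,\sigma_Z(t+r(T-t),Z,\alpha_r)\,dW^t_r.\tag{2.4}$$

We couple different initial points by driving (2.4) with the same Brownian motion, and we keep the subscript $T$ for terminal values.

Two standard facts will be used. First, by the strong Markov property, a strategy chosen $\mathcal F_\tau$-measurably from a countable list can be started at a stopping time $\tau<T$. Given $\mathcal F_\tau$, the state then has the law produced by this strategy from $(\tau,Z_\tau)$. Second, given $\mathcal F_s$, any controlled state has the law of a controlled state started from $(s,Z_s)$, the control being obtained by freezing the past (see Claisse et al. (2016)).

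The next lemma says that extra initial capital is not lost. It is proved in Appendix A.

**Lemma 2.2.** *Let $(t_n,x_n,y_n)\to(t,x,y)$ and $(t_n',x_n',y_n')\to(t,x,y')$, with $t_n,t'_n<T$ and $y'>y$. Assume that $t<T$, or that $(t_n',x_n')=(t_n,x_n)$ for all $n$. Let $\alpha_n$ be admissible at $(t_n,x_n,y_n)$, and let $Z^n,\tilde Z^n$ be the coupled states under $\alpha_n$ from the two initial points. Then $\sup|\tilde X^n-X^n|\to0$ in probability. Moreover, for all random variables $c_n\to0$ in probability,*

$$\mathbb P[\min(\tilde Y^n-Y^n)>c_n]\to1.$$

**Lemma 2.3.** *Let H hold. If $(t_n,z_n)$ stays in a compact set, $p_n\to1$ and $\nu_n\in\mathcal U_{t_n,z_n,p_n}$, then $\sup_s(\Delta_s^n)^-\to0$ in probability.*

**Proof.** Put $P^n_s:=\mathbb P[Y^n_T\ge g(X^n_T)\mid\mathcal F_s]$. Conditioning gives $Y^n_s\ge v(s,X_s^n,P_s^n)$ a.s., simultaneously for a countable dense set of times $s$. For $q<1$, Doob's inequality gives $\mathbb P[\min P^n<q]\le(1-p_n)/(1-q)$. If $\min P^n\ge q$ and $X^n$ stays in a compact set $K$, then by continuity of $\Delta^n$,

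$$\min\Delta^n\ge-\sup_{[0,T]\times K}\big(w-v(\cdot,q)\big).$$

Choose $K$ by Standing Assumption 2, then $q$ by H, and let $n\to\infty$. $\square$

We now turn hedges that succeed with high probability into almost sure hedges, by restarting them before they fail. The countable covering is borrowed from Bouchard & Touzi (2011).

**Proposition 2.1.** *Let H hold, and let $\tau\le T$ be a stopping time with $\Delta_\tau>0$. The control can be modified after $\tau$ so that $\Delta>0$ on $[\tau,T]$ a.s. In particular $v_1=w$.*

**Proof.** **Step 1.** Let $\mathcal G:=\{(t,x,y):t<T,\ y>w(t,x)\}$. We claim that each point of $\mathcal G$ has a neighborhood $G$, a strategy $\alpha$ and a constant $c>0$ such that, under $\alpha$,

$$\mathbb P[\min\Delta>c]>1/2\quad\text{from every initial point in }G.\tag{2.5}$$

Fix $(t,x,y)\in\mathcal G$ and $y_0\in(w(t,x),y)$. Since $v(\cdot,p)\le w$ for $p<1$, there are strategies $\alpha_n$ in $\mathcal U_{t,x,y_0,1-1/n}$. If the claim fails, there are initial points tending to $(t,x,y)$ from which the surplus $\tilde\Delta^n$ under $\alpha_n$ satisfies $\mathbb P[\min\tilde\Delta^n>1/n]\le1/2$.

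By Lemma 2.2, tightness and the continuity of $w$,

$$\tilde\Delta^n=(\tilde Y^n-Y^n)+\Delta^n+o(1)$$

uniformly in time, in probability. Lemmas 2.2 and 2.3 then give $\mathbb P[\min\tilde\Delta^n>1/n]\to1$, a contradiction.

**Step 2.** Cover $\mathcal G$ by countably many such neighborhoods $G_j$, with data $(\alpha^j,c_j)$. On $\{\tau<T\}$, choose the first $j$ with $(\tau,Z_\tau)\in G_j$. By (2.5), $\Delta_\tau>c_j$. Follow $\alpha^j$ until $\Delta$ reaches $c_j$. If this happens before $T$, the state is still in $\mathcal G$ and we start again.

Each round is the last one with conditional probability at least $1/2$, so the number of rounds is a.s. finite. The resulting process is therefore a control, and $\Delta>0$ throughout. Taking $\tau=t$ gives $v_1\le w$. The reverse inequality holds because $v_1\ge v(\cdot,p)$. $\square$

The reduction adds a cushion of capital and switches to a hedge when the cushion runs out. Related switching arguments, based on a given feedback, appear in Bouchard & Nutz (2012) and Bouchard et al. (2026, Proposition 3.1).

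**Proposition 2.2.** *Let H hold, let $K\subset\mathcal O\times\mathbb R_+$ be compact, and let $\eta,\varepsilon>0$. There is $\bar p<1$ such that*

$$V(t,x,y,p)\le V_1(t,x,y+\eta)+\varepsilon\quad\text{for all }t<T,\ (x,y)\in K,\ p\ge\bar p.$$

**Proof.** Otherwise there are a convergent sequence $(t_n,z_n)$, levels $p_n\to1$ and controls $\nu_n\in\mathcal U_{t_n,z_n,p_n}$ such that

$$\mathbb E[f(Z_T^n)]>V_1(t_n,x_n,y_n+\eta)+\varepsilon.$$

Use $\nu_n$ with the capital $y_n+\eta$. The price process is unchanged. By Lemmas 2.2 and 2.3, the new surplus stays above $1/n$ with probability tending to one. In particular it starts above $1/n$ for large $n$.

If it reaches $1/n$, continue as in Proposition 2.1. This defines an element of $\mathcal U_{t_n,x_n,y_n+\eta,1}$ whose payoff is at least $f(Z_T^n)$ outside an event of vanishing probability. Uniform integrability gives a contradiction. $\square$

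# 3 Characterization of the Value Function

Let $V^*$ and $V_*$ be the upper and lower limits of $V$ along all points with $t'<T$, $y'\ge0$ and $p'\le1$. Let $V_1^*$ be the upper limit of $V_1$ along points with $t'<T$ and $y'>v_1(t',x')$.

#### Discussion

The event $\{Y_T\ge g(X_T)\}$ is unstable, because a good control may end exactly on the benchmark. Section 2.2 shows that a small amount of extra capital repairs both a change of initial point and the passage to $p=1$. It remains to see that this capital is cheap. Under L, the investor can place an almost instantaneous fair bet. This makes the value concave in $(y,p)$ and rules out jumps inside the domain.

## 3.1 Characterization of the value function in the interior

The concavifying effect of lotteries is classical; see Reichlin (2013) for non-concave utilities, and Bouchard et al. (2026, Lemma 3.3) for continuity in the constraint level. We need a version that links the two envelopes.

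**Lemma 3.1.** *Let L hold. Let $0<y_1<y_2$ and $y=\lambda_1y_1+\lambda_2y_2$, with $\lambda_i>0$ and $\lambda_1+\lambda_2=1$. Let $t<T$ and let $\delta>0$ be small. Start from $(t,x,y)$ with the constant control $u_k$, and let $\tau_k$ be the exit time of $(s,X_s,Y_s)$ from*

$$[t,t+\delta)\times\{x':|x'-x|<\delta\}\times(y_1,y_2).$$

*Then $\mathbb P[Y_{\tau_k}=y_i]\to\lambda_i$ for $i=1,2$.*

**Proof.** On this box, $1+|\mu_Z|+|\sigma_X|^2\le\varepsilon_k|\sigma_Y|^2$ with $\varepsilon_k\to0$. Put $I_k:=\mathbb E\int_t^{\tau_k}|\sigma_Y|^2ds$, which is finite. Itô's formula for $Y^2$ gives $I_k\le y_2^2+2y_2\varepsilon_kI_k$, so $(I_k)$ is bounded. Hence

$$\mathbb E\int_t^{\tau_k}(1+|\mu_Z|+|\sigma_X|^2)\,ds\to0.$$

It follows that $\tau_k\to t$ and $X_{\tau_k}\to x$ in probability, and that $\mathbb E[Y_{\tau_k}]\to y$. The exit thus occurs through $\{y_1,y_2\}$ with probability tending to one, and the mean determines the two limits. $\square$

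**Lemma 3.2.** *Let L hold, $t<T$, $\lambda_i>0$ and $\lambda_1+\lambda_2=1$. If $y>\sum\lambda_iy_i$ and $p<\sum\lambda_ip_i$, then*

$$V_*(t,x,y,p)\ge\lambda_1V^*(t,x,y_1,p_1)+\lambda_2V^*(t,x,y_2,p_2).\tag{3.1}$$

**Proof.** We may assume that both $J_i:=V^*(t,x,y_i,p_i)$ are finite. Choose distinct numbers $y_i'>y_i$ with $\sum\lambda_iy_i'=y$, and fix $\varepsilon>0$.

**Step 1.** We find a strategy $\alpha^i$ and a neighborhood $G_i$ of $(t,x,y_i')$ with the following property. From each point of $G_i$, following $\alpha^i$ and switching to $u_0$ if $Y$ reaches zero gives success probability at least $p_i-\varepsilon$ and expected reward at least $J_i-\varepsilon$.

Take feasible points tending to $(t,x,y_i,p_i)$, and strategies $\alpha_n$ that meet the constraint there and whose rewards tend to $J_i$. If no $\alpha_n$ has the property, then $\alpha_n$ fails from some point within $1/n$ of $(t,x,y_i')$.

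Apply Lemma 2.2 with $c_n=|g(\tilde X_T^n)-g(X_T^n)|$. With probability tending to one there is no switch, and

$$\tilde Y_T^n-g(\tilde X_T^n)\ge Y_T^n-g(X_T^n),\qquad f(\tilde Z_T^n)\ge f(\tilde X_T^n,Y_T^n).$$

Also $f(\tilde X_T^n,Y_T^n)-f(Z_T^n)\to0$ in probability, by continuity and tightness. With uniform integrability, this contradicts the failure of $\alpha_n$ for large $n$.

**Step 2.** From any point close enough to $(t,x,y)$, use the bet of Lemma 3.1 between $y_1'$ and $y_2'$. For $\delta$ small and $k$ large, the event $\{Y_{\tau_k}=y_i'\}$ has probability within $\varepsilon$ of $\lambda_i$, and $(\tau_k,Z_{\tau_k})\in G_i$ on it. Continue as in Step 1 on these two events, and with $u_0$ elsewhere.

This control is admissible. Up to errors that vanish with $\varepsilon$, its success probability is at least $\sum\lambda_ip_i>p$ and its reward is at least $\sum\lambda_iJ_i$. This proves (3.1). $\square$

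**Theorem 3.1.** *Let L hold. The set $\mathcal D:=\{t<T,\ p<1,\ y>v(t,x,p)\}$ is relatively open, and $V$ is finite and continuous on it. For fixed $(t,x)$, the section of $\mathcal D$ is convex and $V$ is concave in $(y,p)$ on this section.*

**Proof.** Fix $(t,x)$ with $t<T$ and omit it from the notation.

**Step 1.** Let $p<1$, $V^*(y_0,p)>-\infty$ and $y>y_0$. Under $u_0$, wealth equals its initial value times a stochastic exponential with uniformly bounded coefficients. Hence there is a feasible pair $(y^+,p^+)$ with $p^+>p$.

Apply (3.1) to $(y_0,p)$ and $(y^+,p^+)$, with a small weight on the latter. We obtain a feasible pair $(\tilde y,\tilde p)$ with $\tilde y<y$ and $\tilde p>p$. In particular $(y,p)$ is feasible. A second application gives

$$V_*(y,p)\ge(1-\lambda)V^*(y,p)+\lambda V^*(\tilde y,\tilde p),\qquad0<\lambda<1.$$

Letting $\lambda\downarrow0$ shows that $V$ is finite and continuous at $(t,x,y,p)$. This applies to every point of $\mathcal D$. Applied at a slightly smaller wealth, it also shows that $\mathcal D$ is open.

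**Step 2.** Let $(y,p)$ tend to the barycenter in (3.1). Since $V_*\le V^*$ and $V^*$ is upper semi-continuous, $V^*$ is concave on $\mathbb R_+\times(-\infty,1]$. By Step 1, the section of $\mathcal D$ is the interior in $\mathbb R^2$ of the convex set $\{V^*>-\infty\}$, and $V=V^*$ there. $\square$

## 3.2 Characterization of the value function at the boundaries in $p$

### 3.2.1 Characterization of $V(\cdot,1)$

Let $\hat f(x,\cdot)$ be the concave envelope of $f(x,\cdot)$ on $[g(x),\infty)$. Under G it is finite and non-decreasing.

**Theorem 3.2 (Main Result – Boundary value at $p=1$).** *Let H hold. Then $v_1=w$, and $V^*(\cdot,1)=V_1^*$ on $\{y\ge v_1\}$.*

*Moreover, let feasible points $(t_n,z_n,p_n)$ with $t_n<T$ converge to $(t,x,y,1)$. Then $y\ge v_1(t,x)$, and $V(t_n,z_n,p_n)$ converges to*

1. *$V_1(t,x,y)$, if $t<T$, $y>v_1(t,x)$ and L holds;*
2. *$\hat f(x,y)$, if $t=T$ and G and L hold;*
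3. *$\mathbb E[f(\hat X_T^{t,x},g(\hat X_T^{t,x}))]$, if $t<T$, $y=v_1(t,x)$ and G and R hold.*

*In case (1), $V_1(t,x,\cdot)$ is concave on $(v_1(t,x),\infty)$.*

**Proof.** **Step 1.** Proposition 2.1 gives $v_1=w$, and Lemma 2.3 at the initial time gives $y\ge v_1(t,x)$. By $V\ge V_1$ and Proposition 2.2,

$$V_1^*(t,x,y)\le V^*(t,x,y,1)\le V_1^*(t,x,y+\eta)\quad\text{for all }\eta>0.$$

Let $\eta\downarrow0$ and use the upper semi-continuity of $V_1^*$.

**Step 2.** We prove (1). Choose $y^-\in(v_1(t,x),y)$, $\lambda\in(0,1)$, $0<\eta<\lambda(y-y^-)$ and $\varepsilon>0$. Take $\bar p$ from Proposition 2.2, for a compact neighborhood of $(x,y-\eta)$. Using $V\ge V_1$, that proposition and then (3.1), we get

$$
\begin{aligned}
V_*(t,x,y,1)&\ge V_*(t,x,y-\eta,\bar p)-\varepsilon\\
&\ge(1-\lambda)V^*(t,x,y,1)+\lambda V^*(t,x,y^-,1)-\varepsilon.
\end{aligned}
$$

Letting $\varepsilon,\lambda\downarrow0$ gives continuity. Concavity follows from that of $V^*$.

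**Step 3.** We prove (2). Let $\nu_n$ be $1/n$-optimal. By G, $X_T^n\to x$ in probability. Along a subsequence, $Y_T^n$ converges in law to some $\chi$, and $\chi\ge g(x)$ because $p_n\to1$.

Remark 2.1, applied to $Y^n$, gives measures $\mathbb Q_n$ with $\mathbb E^{\mathbb Q_n}[Y_T^n]\le e^{C(T-t_n)}y_n$. They converge to $\mathbb P$ in total variation, since $t_n\to T$. Thus $\mathbb E[\chi]\le y$. Uniform integrability and Jensen's inequality yield

$$\lim V(t_n,z_n,p_n)=\mathbb E[f(x,\chi)]\le\hat f(x,y)$$

along the subsequence. If $y=g(x)$, then $\chi=y$ and equality holds.

If $y>g(x)$, write $y=\sum\lambda_iy_i$ with $g(x)<y_1<y<y_2$. From $(t_n,z_n)$, use Lemma 3.1 with $\delta<T-t_n$, and with $k$ so large that the outcome probabilities tend to $\lambda_i$. Then use $u_0$, and switch by Proposition 2.1 if the surplus falls to $(y_1-g(x))/2$. For large $n$ this control belongs to $\mathcal U_{t_n,z_n,1}$.

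Under $u_0$ the state moves by $o(1)$ in probability, so the probability of a switch vanishes. Hence $\liminf V_1(t_n,z_n)\ge\sum\lambda_if(x,y_i)$. By continuity of $f$, the supremum of the right-hand side over $y_1,y_2$ is $\hat f(x,y)$.

**Step 4.** We turn to (3). Let $\nu_n\in\mathcal U_{t_n,z_n,p_n}$ be arbitrary and write $\hat X=\hat X^{t,x}$. By uniform integrability, it suffices to prove that $Z_T^n\to(\hat X_T,g(\hat X_T))$ in probability. We first treat the prices.

By Lemma 2.3 there are $\delta_n\to0$ with $\delta_n>|\Delta^n_{t_n}|$ and $\mathbb P[\min\Delta^n\le-\delta_n]\to0$. Fix $S\in(t,T)$ and a large $R$. Stop at $S$, or earlier if $\Delta^n$ reaches $-\delta_n$ or $\rho(Z^n)$ reaches $R$.

By (2.2), Remark 2.1 applies to the stopped surplus. For a suitable $C$, the local martingale $M^n+C\delta_n$ is non-negative and starts from $O(\delta_n)$. We apply (2.3), and then let $R\to\infty$ using Standing Assumption 2. This gives

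$$\sup_{[t_n,S]}|\Delta^n|+\int_{t_n}^S|N_s^n|^2ds\to0\quad\text{in probability.}\tag{3.2}$$

By (2.2) again, $X^n$ solves the equation of $\hat X$ on $[t_n,S]$, up to errors in the coefficients whose $L^2(ds)$ norms vanish in probability. Localization and Gronwall's lemma give $X_S^n\to\hat X_S$ in probability. Since $\log X^n$ and $\log\hat X$ have uniformly bounded coefficients, letting $S\uparrow T$ gives $X_T^n\to\hat X_T$.

**Step 5.** It remains to treat the wealth. Call variables $\zeta_{n,S}$ *negligible* if $\lim_{S\uparrow T}\limsup_n\mathbb P[|\zeta_{n,S}|>c]=0$ for every $c>0$. By (3.2) and the continuity of $w$, the variables $Y_S^n-g(X_T^n)$ are negligible.

Put $\varrho:=(1+Y_T^n)/(1+Y_S^n)$. Since $p_n\to1$, the bounded variables $(\varrho-1)^-$ are negligible. Under the measure $\mathbb Q_n$ associated with $Y^n$ in Remark 2.1, we have $\mathbb E^{\mathbb Q_n}[\varrho]\le e^{C(T-S)}$. Therefore

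$$\mathbb E^{\mathbb Q_n}[(\varrho-1)^+]\le e^{C(T-S)}-1+\mathbb E^{\mathbb Q_n}[(\varrho-1)^-].$$

So $\varrho-1$ is negligible, and by tightness so is $Y_T^n-g(X_T^n)$. The latter does not depend on $S$, hence it tends to zero in probability. $\square$

**Remark 3.1.** (1) Under G, L, H and R, the theorem gives the equality of the four envelopes in Bouveret (2018, Theorem 3.5) on the whole closed face, without her comparison Assumption 3.2.1. Given G, her Standing Assumptions 2–4 and pricing equation (3.36) imply H and R, by Lemma 2.1(3). In Model I, no hypothesis on $v$, $v_1$ or $V_1$ is left.

(2) Assumption H cannot be dropped when $v_1$ is finite and continuous. If it fails, there are feasible points converging to some $(t,x,y,1)$ with $y<v_1(t,x)$. Then $V^*(t,x,y,1)$ is finite, while $V_1=-\infty$ near $(t,x,y)$.

### 3.2.2 Characterization of $V(\cdot,p_{\min}(\cdot))$

**Theorem 3.3 (Main Result – Boundary value at $p_{\min}$).** *Let L hold, $t<T$ and $p_0:=p_{\min}(t,x)<1$. Suppose either that $p_0=0$, or that G holds and the coefficients of $X$ do not depend on $u$.*

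*For $y>0$, $V$ is continuous at $(t,x,y,p_0)$ and equals $V_2(t,x,y)$ there. There is $q\in(p_0,1)$ with $v(t,x,q)<y$, and for any such $q$ and $p_0\le p\le q$,*

$$0\le V_2(t,z)-V(t,z,p)\le\frac{p-p_0}{q-p_0}\big(V_2(t,z)-V(t,z,q)\big).\tag{3.3}$$

*In the second case, $p_0=\mathbb P[g(X_T)=0]$. In that case $V$ also converges to $V_2(t,x,0)=\mathbb E[f(X_T,0)]$ along every feasible sequence tending to $(t,x,0,p_0)$.*

**Proof.** By L, $v(\cdot,0)=0$. In the second case, every admissible control succeeds on $\{g(X_T)=0\}$, so $p_0\ge\mathbb P[g(X_T)=0]$. Conversely, if $v(t,x,p)=0$, the level $p$ is reached with arbitrarily small capital. Lemma 2.1(1) then gives $p\le\mathbb P[g(X_T)\le\delta]$ for every $\delta>0$. This identifies $p_0$.

In both cases $\mathcal U_{t,z,p_0}=\mathcal U_{t,z}$. Hence $V(t,z,p_0)=V_2(t,z)$, and $(t,z,p_0)\in\mathcal D$ for $y>0$. Continuity, the existence of $q$ and (3.3) follow from Theorem 3.1.

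For the last assertion, $Y_T^n\to0$ in probability by Lemma 2.1(1), whatever the admissible controls, and $X_T^n\to X_T$ in probability. We conclude by uniform integrability. $\square$

**Remark 3.2.** (1) In the second case, $p_{\min}(s,X_s)$ is a martingale converging to $\mathbf 1_{\{g(X_T)=0\}}$. A constant $p_{\min}<1$, as required in Bouveret (2018, Standing Assumption 6), is therefore zero. Theorem 3.3 also covers $0<p_{\min}<1$, and so applies to calls and puts.

(2) Bouveret (2018) requires $\mathbb E\|\nu\|_2^2<\infty$. The proofs of Theorems 3.1 and 3.3 paste only finitely many strategies and apply unchanged under this requirement. So does the proof of Theorem 3.2, if $w=v_1$ and Proposition 2.1 is replaced by the geometric dynamic programming principle used in her Theorem 2.1.

## 3.3 Rate of convergence at $p=1$

Fix $t<T$ and put $a:=\kappa\sqrt{T-t}$. We use the following facts from El Karoui et al. (1997, Section 2). A backward SDE with a square integrable terminal value and a Lipschitz driver vanishing at the origin has a unique square integrable solution. This solution is monotone in the terminal value and depends continuously on the data in $L^2$.

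For a constant Girsanov kernel, the bounds (3.4) below are the Neyman–Pearson computation used by Föllmer & Leukert (1999). For adapted kernels, they are a continuous-time counterpart of the Gaussian composition theorem of Dong et al. (2022).

**Lemma 3.3.** *Let $\chi\in[0,1]$ be a function of $W_\cdot-W_t$, and put $q_s:=\mathbb E[\chi\mid\mathcal F_s]$. Let $(D,\zeta)$ solve*

$$dD=-\kappa|\zeta|\,ds+\zeta^\top dW,\qquad D_T=\chi.$$

*Then $0\le D_s\le\Psi_{\kappa\sqrt{T-s}}(q_s)$. Every $\mathbb Q$ with Girsanov kernel bounded by $\kappa$ on $[t,T]$ satisfies*

$$\mathbb E^{\mathbb Q}[\chi]\le\Psi_a(\mathbb E[\chi]),\qquad\mathbb E[\chi]\le\Psi_a(\mathbb E^{\mathbb Q}[\chi]).\tag{3.4}$$

*If $\mathbb E[\chi]\le\varepsilon$ with $0<\varepsilon<1$, then*

$$\mathbb E\|\zeta\|_2\le C\,\Psi_a(\varepsilon)\log(e/\varepsilon).\tag{3.5}$$

**Proof.** Monotonicity gives $0\le D\le1$. For the upper bound we may assume, by continuity, that $\chi$ is bounded away from $0$ and $1$. Write $dq=\gamma^\top dW$, and set

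$$a_s:=\kappa\sqrt{T-s},\qquad h_s:=\Phi^{-1}(q_s),\qquad\beta_s:=|\gamma_s|/\varphi(h_s).$$

By Itô's formula, the volatility $\bar\zeta$ of $\bar D_s:=\Psi_{a_s}(q_s)$ has norm $\varphi(h_s+a_s)\beta_s$. The drift of $\bar D$ is

$$-\varphi(h_s+a_s)\Big(\frac{\kappa^2}{2a_s}+\frac{a_s\beta_s^2}{2}\Big)\le-\kappa|\bar\zeta_s|.$$

The drift of $\bar D-D$ is thus at most $\kappa|\bar\zeta-\zeta|$. This process is therefore a bounded supermartingale under an equivalent measure. It vanishes at $T$, so $D\le\bar D$.

Since $D$ is a $\mathbb Q$-supermartingale, the first bound in (3.4) follows. Applying it to $1-\chi$ gives the second.

By concavity, $\Psi_a(q)\le\Psi_a(\varepsilon)(q\vee\varepsilon)/\varepsilon$. Doob's inequality gives

$$\mathbb E[\varepsilon\vee\sup q]\le\varepsilon+\int_\varepsilon^1\frac\varepsilon c\,dc=\varepsilon\log(e/\varepsilon).$$

Hence $\mathbb E[\sup D]\le\Psi_a(\varepsilon)\log(e/\varepsilon)$. Finally $\kappa\,\mathbb E\int_t^T|\zeta|ds\le D_t$, so $\mathbb E\sup|\int_t^\cdot\zeta^\top dW|\le2\,\mathbb E[\sup D]$. The Burkholder–Davis–Gundy inequality gives (3.5). $\square$

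**Theorem 3.4 (Main Result – Rate at $p=1$).** *Let $\bar g:=\sup g<\infty$. Fix $(t,x,y)$ with $t<T$ and $y\ge v_1(t,x)$, and set*

$$\Gamma(\varepsilon):=V(t,x,y,1-\varepsilon)-V_1(t,x,y).$$

1. *In Model I, for all $\varepsilon\in(0,1)$,*
$$V(t,x,y,1-\varepsilon)\le V_1\big(t,x,y+\bar g\,e^{\ell(T-t)}\Psi_a(\varepsilon)\big).\tag{3.6}$$
*If $y>v_1(t,x)$, then $\Gamma(\varepsilon)=O(\Psi_a(\varepsilon))$. If $y=v_1(t,x)$ and $f$ is bounded and Lipschitz in $y$, uniformly in $x$, then $\Gamma(\varepsilon)=O(\Psi_{2a}(\varepsilon))$.*
2. *In Model II, suppose that $F(\xi,\delta):=f(e^\xi,g(e^\xi)+\delta)$ is bounded and Lipschitz in $\xi$, uniformly in $\delta\ge0$. If $y>v_1(t,x)$, then $\Gamma(\varepsilon)=O(\Psi_a(\varepsilon)\log(1/\varepsilon))$.*
3. *For every $\kappa>0$ there is an example satisfying all the conditions on the data in (1) and (2), with $v_1\equiv1$, in which (3.6) is an equality for $1\le y<2$ and small $\varepsilon$. There $\Gamma(\varepsilon)=\Psi_{2a}(\varepsilon)$ for $y=1$ and small $\varepsilon$, and $\Gamma(\varepsilon)\sim\Psi_a'(y-1)\Psi_a(\varepsilon)$ for $1<y<2$.*

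**Proof.** We omit $(t,x)$. In Steps 1 to 4, we fix $\nu\in\mathcal U_{t,z,1-\varepsilon}$ and put $A:=\{Y_T<g(X_T)\}$. We let $(D,\zeta)$ be given by Lemma 3.3 with $\chi=\mathbf 1_A$, so that $D_t\le\Psi_a(\varepsilon)$.

**Step 1.** Consider Model I and put $c_s:=\bar ge^{\ell(T-s)}$. Let $\tilde Y$ start from $y+c_t\Psi_a(\varepsilon)$ with the control $\nu+c\zeta$. The process $J:=\tilde Y-Y-cD$ is absolutely continuous, with $J_t\ge0$ and

$$J'=\mu_Y(\cdot,X,\tilde Y,\nu+c\zeta)-\mu_Y(\cdot,X,Y,\nu)+\ell cD+\kappa c|\zeta|\ge-\ell|J|.$$

Hence $J\ge0$. It follows that $\tilde Y\ge Y$ and $\tilde Y_T\ge Y_T+\bar g\mathbf 1_A\ge g(X_T)$, which proves (3.6). By Theorem 3.2, $V_1$ is concave, hence locally Lipschitz, on $(v_1,\infty)$. This gives the first rate.

Now take any control in $\mathcal U_{t,x,v_1+\delta,1}$. By Appendix B, Remark 2.1 applies to its surplus, which is bounded below. So $\mathbb E^{\mathbb Q}[\Delta_T]\le e^{\ell T}\delta$, with $\Delta_T\ge0$. For small $\delta$, (3.4) gives

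$$\mathbb E[f(Z_T)]-\mathbb E[f(X_T,g(X_T))]\le C\,\mathbb E[\Delta_T\wedge1]\le C\,\Psi_a(e^{\ell T}\delta).$$

The claim $g(X_T)$ is replicated from $v_1$, so $V_1(v_1+\delta)-V_1(v_1)\le C\Psi_a(e^{\ell T}\delta)$. The second rate follows from (3.6) and from $\Psi_a(cq)\le(1\vee c)\Psi_a(q)$.

**Step 2.** In Model II, changing the control changes the prices, so Step 1 does not apply. We use $N$ as the control and $(\xi,\Delta)$ as the state, with $\xi:=\log X$:

$$d\xi=b(s,\xi,N)\,ds+\varsigma(s,\xi,N)\,dW,\qquad d\Delta=N^\top\big(dW+\theta(s,\xi,N)\,ds\big).$$

By G, the functions $b$ and $\varsigma$ are bounded, and every predictable $N$ with $\|N\|_2<\infty$ corresponds to a control.

Let $(\xi,\Delta,N)$ correspond to $\nu$, and put $\theta_s:=\theta(s,\xi_s,N_s)$. Define

$$\Delta':=\Delta_t+\bar g\Psi_a(\varepsilon)+\int_t^\cdot(N+\bar g\zeta)^\top(dW+\theta_s\,ds).$$

Since $|\theta_s|\le\kappa$, we have $\Delta'\ge\Delta+\bar gD$. Thus $\Delta'_T\ge\Delta_T^+$ and $\Delta'\ge-\sup w$. Under an equivalent measure, $\Delta'$ is a local martingale bounded below. Hence $\Delta'\ge0$ on $[t,T]$.

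**Step 3.** We construct controls whose surplus approximates $\Delta'+\Psi_a(\varepsilon)$. Choose bounded predictable step processes $N^k,\theta^k$, on deterministic grids and with $|\theta^k|\le\kappa$, such that

$$\|N^k-N-\bar g\zeta\|_2+\|\theta^k-\theta_\cdot\|_2\to0\quad\text{in probability.}$$

Let $\xi^k$ solve, from $\log x$, the Lipschitz equation

$$d\xi^k=b(s,\xi^k,N^k)\,ds+\varsigma(s,\xi^k,N^k)\,dW^k,$$

where $dW^k:=dW+h^kds$ and $h^k:=\theta^k-\theta(\cdot,\xi^k,N^k)$. Let $\mathbb P^k$ be the Girsanov measure under which $W^k$ is a Brownian motion.

The increments of $W$ after $t$ are adapted to those of $W^k$. Indeed, suppose that this holds up to a grid point. Then $N^k$ and $\theta^k$ are known on the next interval. On that interval $\xi^k$ is a strong solution driven by $W^k$, and $dW=dW^k-h^kds$. We conclude by induction. Consequently $N^k$ is a control for $(\mathbb P^k,W^k)$.

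With the capital $y+(\bar g+1)\Psi_a(\varepsilon)$, its surplus is

$$\Delta^k=\Delta_t'+\Psi_a(\varepsilon)+\int_t^\cdot(N^k)^\top(dW+\theta^kds).$$

This converges to $\Delta'+\Psi_a(\varepsilon)$, uniformly in time and in $\mathbb P$-probability. So $E_k:=\{\min(\Delta^k-\Delta')\le0\}$ satisfies $\mathbb P[E_k]\to0$.

Switch to $N=0$ if $\Delta^k$ reaches zero. The resulting control meets the almost sure constraint. Outside $E_k$ there is no switch, and its payoff is

$$F(\xi_T^k,\Delta_T^k)\ge F(\xi_T,\Delta_T^+)-C|\xi_T^k-\xi_T|\ge f(Z_T)-C|\xi_T^k-\xi_T|.$$

Let $\Lambda^k$ be the density process of $\mathbb P^k$. Since $F$ is bounded and $f\le\sup F$,

$$V_1\big(y+(\bar g+1)\Psi_a(\varepsilon)\big)\ge\mathbb E[f(Z_T)]-C\big(\mathbb E|\xi_T^k-\xi_T|+\mathbb E|\Lambda_T^k-1|+\mathbb P[E_k]\big).\tag{3.7}$$

**Step 4.** Put $e^k:=1\wedge|N^k-N|+|\theta^k-\theta_\cdot|$. The process $|h^k|$ is at most $C(|\xi^k-\xi|+e^k)$. So are the drift and the volatility of $\xi^k-\xi$ under $\mathbb P$. The Burkholder–Davis–Gundy inequality in $L^1$, applied on successive short intervals, gives

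$$\mathbb E\sup|\xi^k-\xi|+\mathbb E\|h^k\|_2\le C\,\mathbb E\|e^k\|_2.$$

Let $\tau$ be the first time $\Lambda^k$ reaches $2$, capped at $T$. Then

$$\mathbb E|\Lambda_T^k-1|=2\,\mathbb E(1-\Lambda_T^k)^+\le2\,\mathbb E\sup_{s\le\tau}|\Lambda_s^k-1|\le C\,\mathbb E\|h^k\|_2.$$

By bounded convergence, $\limsup_k\mathbb E\|e^k\|_2\le\bar g\,\mathbb E\|\zeta\|_2$. The constants do not depend on $\nu$, $k$ or $\varepsilon$. From (3.5) and (3.7) we obtain

$$V(y,1-\varepsilon)\le V_1\big(y+(\bar g+1)\Psi_a(\varepsilon)\big)+C\,\Psi_a(\varepsilon)\log(e/\varepsilon).$$

The concavity of $V_1$ proves (2).

**Step 5.** For (3), take $d=1$ and

$$dX=X(\kappa\,ds+dW),\qquad dY=\nu(\kappa\,ds+dW),\qquad g\equiv1,\qquad f(x,y)=(y-1)^+\wedge1.$$

Here $\ell=0$ and $v_1\equiv1$. The variable $H:=(W_T-W_t)/\sqrt{T-t}$ is standard normal under $\mathbb P$, and has mean $-a$ under the pricing measure $\mathbb Q$. For $0\le\delta<1$, the event $B_\delta:=\{H>-\Phi^{-1}(\delta)-a\}$ satisfies $\mathbb Q[B_\delta]=\delta$ and $\mathbb P[B_\delta]=\Psi_a(\delta)$.

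Replicating $1+\mathbf 1_{B_\delta}$ gives $V_1(1+\delta)\ge\Psi_a(\delta)$. Conversely, the almost sure constraint forces $\mathbb E^{\mathbb Q}[f(Z_T)]\le\delta$. By (3.4), $V_1(1+\delta)=\Psi_a(\delta)$.

Now let $A:=\{H\le\Phi^{-1}(\varepsilon)\}$, so that $\mathbb P[A]=\varepsilon$ and $\mathbb Q[A]=\Psi_a(\varepsilon)$. For small $\varepsilon$, this event is disjoint from $B:=B_{\delta+\Psi_a(\varepsilon)}$. The claim $1-\mathbf 1_A+\mathbf 1_B$ costs $1+\delta$, meets the constraint at level $1-\varepsilon$, and earns $\mathbb P[B]$. Together with (3.6), this gives

$$V(1+\delta,1-\varepsilon)=\Psi_a\big(\delta+\Psi_a(\varepsilon)\big)=V_1\big(1+\delta+\Psi_a(\varepsilon)\big),$$

and (3) follows. $\square$

# A Proof of Lemma 2.2

**Step 1.** Suppose first that $(t_n',x_n')=(t_n,x_n)$, so that $\tilde X^n=X^n$. Let $D$ be the difference of two wealth processes that use the same control $\nu$ and whose initial capitals differ by $\eta>0$. Then

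$$dD=D(\beta\,ds+\gamma^\top dW),$$

where $|\beta|+|\gamma|\le L_K(1+|\nu|)$ while both states lie in a compact set $K$. Hence $D>0$, which is the monotonicity in $y$.

Fix $\varepsilon>0$, and let $\nu_n$ be the control defined by $\alpha_n$ at $t_n$. By Standing Assumption 2, there is $R$ such that, for every $n$, the process $\rho(Z^n)+\int_{t_n}^\cdot(1+|\nu_n|)^2ds$ stays below $R$ with probability at least $1-\varepsilon$.

Consider $D$ for the capitals $y_n$ and $y_n+\eta$, with $\eta<1$. Stop when the preceding process reaches $R$ or when $D$ reaches $1$. Up to that time, the exponential formula gives $\mathbb E\sup|\log(D/\eta)|\le C_R$, independently of $n$ and $\eta$.

Put $m:=C_R/\varepsilon$ and choose $\eta<\min(e^{-m},y'-y)$. With probability at least $1-2\varepsilon$, no stopping occurs and $D\ge\eta e^{-m}$ throughout. For large $n$, monotonicity gives $\tilde Y^n-Y^n\ge D$. Since $\varepsilon$ is arbitrary, the lemma follows in this case.

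**Step 2.** Let $t<T$, and let $\bar Z^n$ be the state under $\alpha_n$ from $(t_n,x_n,y_n')$. The strategy is admissible there for large $n$. By Step 1, it suffices to show that $\sup|\tilde Z^n-\bar Z^n|\to0$ in probability.

Work with (2.4) and put $A_r:=\int_0^r(1+|\alpha_n|)^2$. The variables $\sup\rho(\bar Z^n)+A_1$ are bounded in probability. Stop at the first time $\tau$ at which $\rho(\bar Z^n)+A$ reaches $R$ or $|\tilde Z^n-\bar Z^n|$ reaches $c$. Here $c>0$ is so small that both states remain in a fixed compact subset of $\mathcal O\times\mathbb R$.

Since $t<T$, the coefficients of (2.4) are Lipschitz there, in the initial time and in the state, with constant $C(1+|u|)$. By Itô's formula, for $C'$ large enough,

$$e^{-C'A}\big(|\tilde Z^n-\bar Z^n|^2+|t_n'-t_n|^2\big)$$

is a non-negative local supermartingale up to $\tau$. Its initial value tends to zero. By the maximal inequality, the probability that $|\tilde Z^n-\bar Z^n|$ reaches $c$ by time $\tau$ tends to zero. As $R$ can be taken arbitrarily large and $c$ arbitrarily small, the proof is complete. $\square$

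# B Proof of Lemma 2.1

**Step 1.** Under G, Remark 2.1 applies to $Y\ge0$. By (2.3), $\sup Y$ and $\|\sigma_Y\|_2$ are bounded in probability, and $\sup Y\to0$ in probability as $y\downarrow0$, uniformly.

Even under the weaker bound $Cx^i(1+|\sigma_Y|)$, the drift of $\log X$ and the square of its volatility are at most $C(1+|\sigma_Y|^2)$. So $\sup\rho(Z)$ is bounded in probability, and the last condition of G gives the same for $\|\nu\|_2$.

Uniform integrability is clear for bounded $f$. Under G, $\sup|X|$ has moments of all orders, and Hölder's inequality gives $\mathbb E[Y_T^{m'}]\le Cy^{m'}$ for $m<m'<1$. This proves (1).

**Step 2.** In both models, L holds with $u_0=0$. In Model I, let $(\hat Y,\hat\nu)$ solve

$$d\hat Y=\mu_Y(s,X,\hat Y,\hat\nu)\,ds+\hat\nu^\top dW,\qquad\hat Y_T=g(X_T),$$

and set $w(t,x):=\hat Y_t$. The process $X$ has moments of all orders and is continuous in probability in $(t,x)$. The facts on backward SDEs recalled in Section 3.3 show that $w$ is non-negative, continuous and of polynomial growth, and that it is bounded if $g$ is. By uniqueness, $\hat Y=w(\cdot,X)$.

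The surplus thus has volatility $N=\nu-\hat\nu$ and a drift satisfying $|B|\le\ell|\Delta|+\kappa|N|$. In Model II, Itô's formula gives the same bound with $\ell=0$.

In both models, the choice $N=0$ replicates $g(X_T)$ from the capital $w(t,x)$. Hence $v\le w$. Conversely, let $\nu\in\mathcal U_{t,z,p}$ have failure event $A$. The local martingale of Remark 2.1 is bounded below by the $\mathbb Q$-integrable variable $-e^{\ell T}\sup w(\cdot,X)$, so it is a supermartingale. By the Cauchy–Schwarz inequality, for some $k$,

$$y-w(t,x)\ge-e^{\ell T}\,\mathbb E^{\mathbb Q}[g(X_T)\mathbf 1_A]\ge-C(1+|x|^k)\sqrt{1-p}.$$

This proves H. Assumption R holds with $(\hat\mu,\hat\sigma)$ equal to the coefficients of $X$ at $N=0$. This proves (2).

**Step 3.** For (3), take $(\hat\mu,\hat\sigma):=(\mu_X,\sigma_X)(\cdot,\hat u)$. Itô's formula gives $B=\mu_Y-\mathcal L^uw$ and $N=\sigma_Y-\sigma_X^\top Dw$. Fix a compact set $K$.

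If $|\Delta|+|N|$ is below a small constant, then $y$ is bounded away from zero and $|u-\hat u|\le L_K(|\Delta|+|N|)$. Since $B$ vanishes at $(y,u)=(w,\hat u)$, we obtain (2.2). Otherwise, G bounds the left-hand side of (2.2) by $L_K(1+|N|)$, and (2.2) follows again. $\square$
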